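# Monte Carlo maximization of likelihood across phase transitions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the computation, by Gibbs sampling, of the maximum likelihood estimator of a Markov random field with $N$ sites and $d$ parameters. Existing bounds on its cost involve the worst mixing time among the parameters that may be visited, which can be exponential in a power of $N$. We prove that on lattices, and more generally on amenable graphs, only the mixing of the fitted model matters. If this model satisfies a logarithmic Sobolev inequality, the projected stochastic gradient algorithm, with one chain and one sweep per step, comes within $\varepsilon$ of the maximal log-likelihood in $O(\log N+d/\varepsilon)$ sweeps, from any starting point. The algorithm of Geyer and Thompson reaches statistical accuracy in $O(\log N)$ steps with a fixed number of samples per step. Both statements fail on expanders. The main tool is an inequality showing that every metastable state of every other parameter yields a gradient estimate that points towards the estimator.

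**Keywords** Gibbs distributions, logarithmic Sobolev inequality, maximum likelihood, metastability, persistent contrastive divergence, stochastic approximation

## 1 Introduction

Let $S$ be a set of $N$ sites, $F$ a finite set of spins, and consider the Markov random fields

$$\pi_\theta(x)=\frac1{Z_\theta}e^{-\langle\theta,H(x)\rangle},\qquad x\in\Omega=F^S,\quad \theta\in\mathbb R^d .$$

Given the observed value $H_0$ of $H$, or its average over several observations, the maximum likelihood estimator $\theta^*$ maximizes

$$f(\theta)=-\langle\theta,H_0\rangle-\log Z_\theta .$$

As $Z_\theta$ cannot be computed, one alternates Gibbs sampling at the current parameter with a correction of this parameter. In the algorithm of Younes [21], known in machine learning as persistent contrastive divergence [19], the correction is a gradient step. In that of Geyer and Thompson [6], it is a local maximization of an importance sampling estimate of $f$.

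Younes [23] shows that the second algorithm has polynomial cost when independent exact samples are available. His last section turns to Markov chain samples and concludes that the simulation effort should then grow with the relaxation time at the current parameter, as in his analysis [22] of the first algorithm. The remark concerns parameters tending to infinity, but the requirement is already prohibitive on a bounded set when $N$ is large. For the two-dimensional Ising model, the relaxation time on the transition line can be of order $\exp(c\sqrt N)$ [13].

The later convergence rates that we know of keep this feature. Those of [1, 20], and of [7] for contrastive divergence, rest on ergodicity estimates that are uniform in the parameter. Domke [4] obtains a polynomial cost by confining the search to a convex set on which the sampler is fast. The region of fast mixing, however, is in general neither convex nor known. Some hypothesis is needed, since the general problem is NP-hard [2, 14]. The natural one is that the *fitted* model be easy to simulate, as it must be if the same sampler is to be used with it afterwards.

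We show that on lattices this is enough. Let the parameter range over any convex set of bounded interactions containing $\theta^*$, and assume only that $\pi_{\theta^*}$ satisfies a logarithmic Sobolev inequality. We prove that the stochastic gradient algorithm with gain $\gamma\le\gamma_0$ and one sweep per step satisfies

$$E\,[f(\theta^*)-f(\theta_n)]\le C\,(Ne^{-c\gamma n}+\gamma d).$$

The constants $\gamma_0,c,C$ depend neither on $N$, nor on $d$, nor on the mixing at other parameters. The data need not come from the model. With decreasing gains, the error $\varepsilon$ is reached in $O(\log N+d/\varepsilon)$ sweeps. For comparison, the sampler needs about $\log N$ sweeps to visit every site, and the Monte Carlo estimator built on $k$ exact independent samples of $\pi_{\theta^*}$ has an asymptotic error of order $d/k$. Thus fitting the model to statistical accuracy on one observation costs, up to a constant factor, as much as drawing one Gibbs sample from the fitted model.

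The chain may be far from equilibrium during the run. What we use is that it is *locally* in equilibrium. This idea goes back to Holley [10], underlies the entropy method for hydrodynamic limits [8], and has been applied to slowly mixing algorithms in [12]. Alone, it gives errors that are a small multiple of $N$ (proposition 1). The new step, theorem 1, replaces these by errors relative to $|\theta-\theta^*|^2$.

Section 2 defines the model and the algorithms, and section 3 collects entropy estimates. Theorem 1 is proved in section 4. It is applied to the stochastic gradient algorithm in section 5 and to the algorithm of Geyer and Thompson in section 6. Section 7 examines the hypotheses.

## 2 Algorithms

### 2.1 The model

Let $G$ be a graph on $S$ with degrees at most $D$, and let $N\ge2$. For $g:\Omega\to\mathbb R$, set

$$\delta_s(g)=\max\{|g(x)-g(y)|: x=y\text{ off }s\},\qquad \|g\|^2=\sum_s\delta_s(g)^2 .$$

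We make the following hypotheses.

**(H1)** If $x=y$ off $s$, then $H(x)-H(y)$ depends only on $x_s$, $y_s$ and the spins at the neighbours of $s$.

**(H2)** For all $u\in\mathbb R^d$, $\kappa^{-1}|u|\le\|\langle u,H\rangle\|\le\kappa|u|$.

**(H3)** The function $f$ has a maximizer $\theta^*$ in $\mathbb R^d$. It lies in a given closed convex set $\Theta$ such that $\delta_s(\langle\theta,H\rangle)\le b$ for all $\theta\in\Theta$ and $s\in S$.

**(H4)** For all weights $w_s\ge0$ and all $\eta>0$, there is a set $W\subset S$ with $\sum_W w_s\le\eta\sum_S w_s$ whose removal leaves connected components of at most $M(\eta)$ sites.

Hypothesis (H1) is the Markov property. Hypothesis (H2) is a choice of units, which any identifiable model satisfies after a linear change of parameter. Indeed, make the covariance matrix of $H$ under the uniform distribution equal to the identity. Let $v_s$ be the mean conditional variance of $g=\langle u,H\rangle$ given the spins off $s$, under this distribution. By (H1), $|F|^{-D-2}\delta_s(g)^2\le v_s\le\delta_s(g)^2$. Each term of the Hoeffding decomposition of $g$ involves at most $D+1$ sites, so $|u|^2\le\sum v_s\le(D+1)|u|^2$. For the homogeneous Ising model, it is enough to divide $H$ by $\sqrt N$.

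Hypothesis (H4), with a function $M$ independent of $N$, is what we call *amenability*. It holds for finite-range interactions on subsets of $\mathbb Z^q$ and on tori: remove a widely spaced grid of slabs, and average over its translates. It also holds for planar graphs of bounded degree [5].

Subtracting a constant from $H$, we assume that $H_0=0$. A star in place of $\theta$ refers to $\theta^*$, so that $\pi_*(H)=0$. By (H2) and (H3), the diameter of $\Theta$ is at most $2b\kappa\sqrt N$. For $\theta\in\Theta$, all single-site conditional probabilities are at least $p=e^{-b}/|F|$.

### 2.2 The sampler

Let $\Gamma_s^\theta$ be the kernel that resamples $x_s$ from its conditional distribution under $\pi_\theta$. The Gibbs sampler has generator $\sum_s(\Gamma^\theta_s-\mathrm{Id})$. One unit of time, or *sweep*, consists of $N$ updates on average.

For a probability $\nu$ on $\Omega$, define

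$$h_\theta(\nu)=\mathrm{KL}(\nu\,|\,\pi_\theta),\qquad I_{\theta,s}(\nu)=\sum_x\Big(\sqrt{\nu(x)}-\sqrt{\nu\Gamma^\theta_s(x)}\Big)^2,\qquad I_\theta=\sum_s I_{\theta,s},$$

where KL denotes relative entropy. Note that $h_\theta(\nu)\le N\log(1/p)$. The quantity $I_\theta(\nu)$ is small when the single-site conditional distributions of $\nu$ are close to those of $\pi_\theta$. This is the case for a metastable state, however far it is from $\pi_\theta$.

Our only mixing hypothesis is the following.

**(LS)** For all $\nu$, $h_*(\nu)\le\tau I_*(\nu)$.

Up to a factor 2, this is the usual logarithmic Sobolev inequality. Indeed, the Dirichlet form $\mathcal D_\theta(g)=\frac12\sum_{s,x,y}\pi_\theta(x)\Gamma_s^\theta(x,y)(g(x)-g(y))^2$ satisfies

$$\mathcal D_\theta\big(\sqrt{\nu/\pi_\theta}\big)\le I_\theta(\nu)\le2\,\mathcal D_\theta\big(\sqrt{\nu/\pi_\theta}\big). \tag{1}$$

To see this, let $\beta_s\in[0,1]$ be the Hellinger affinity of the two conditional distributions at $s$. The first two members of (1) are $\sum_s\nu(1-\beta_s^2)$ and $2\sum_s\nu(1-\beta_s)$.

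Hypothesis (LS) holds uniformly in $N$ under strong spatial mixing [18, 13]. For the ferromagnetic Ising model on squares, it holds everywhere off the closed transition line [17, 13].

In the sequel, $c$ and $C$ are positive constants that depend only on $|F|,D,\kappa,b,M,\tau$ and may change from line to line.

### 2.3 The two procedures

Let $\Pi$ be the projection on $\Theta$. In the *stochastic gradient algorithm*, a single process $(X_t)$ follows the Gibbs sampler with parameter $\theta_n$ during $[n,n+1]$, and

$$\theta_{n+1}=\Pi\big(\theta_n+\gamma H(X_{n+1})\big). \tag{2}$$

In the *local maximization algorithm*, step $n$ runs the sampler with parameter $\theta_n$ for $2T$ sweeps, from any configuration. It records the configurations $X_1^n,\dots,X_k^n$ at the times $T+(i-u)T/k$, $1\le i\le k$, where $u$ is uniform on $[0,1]$. Then $\theta_{n+1}$ maximizes

$$\hat f_n(\theta)=-\log\frac1k\sum_{i=1}^k e^{-\langle\theta-\theta_n,H(X^n_i)\rangle}\quad\text{over }\{\theta\in\Theta:|\theta-\theta_n|\le a_n\}. \tag{3}$$

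## 3 Entropy bounds

Set $U_\theta=\langle\theta^*-\theta,H\rangle$. Then $\pi_\theta\propto e^{U_\theta}\pi_*$, $\pi_*(U_\theta)=0$, and $\log\pi_*(e^{U_\theta})=f(\theta^*)-f(\theta)$. Hence

$$h_\theta(\nu)=h_*(\nu)-\nu(U_\theta)+f(\theta^*)-f(\theta). \tag{4}$$

We use two elementary facts. First, $\sum(\sqrt\nu-\sqrt\mu)^2\le \mathrm{KL}(\nu|\mu)$. Second, if $\nu\propto e^g\mu$ and $g$ has oscillation $\delta$, then

$$\mathrm{KL}(\nu|\mu)\le\delta^2/8. \tag{5}$$

Indeed, this entropy equals $\int_0^1\lambda\operatorname{Var}_\lambda(g)\,d\lambda$, the variance being taken under the probability proportional to $e^{\lambda g}\mu$.

Call *controlled sampler* a process $(X_t)$ which, during each interval $[n,n+1]$, follows the Gibbs sampler with a parameter $\theta_n\in\Theta$ determined by the past $\mathcal F_n$. We write $\theta_t=\theta_{\lfloor t\rfloor}$.

**Lemma 1** *For all $\psi\in\Theta$, $\nu$ and $g$,*

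$$|\nu(\Gamma_s^\psi g-g)|\le\delta_s(g)\,I_{\psi,s}(\nu)^{1/2}. \tag{6}$$

*The distribution $\nu_t$ of a controlled sampler satisfies, at non-integer times,*

$$\frac d{dt}h_\psi(\nu_t)\le-I_\psi(\nu_t)+C\,E|\theta_t-\psi|^2, \tag{7}$$

$$\Big|\frac d{dt}\nu_t(g)\Big|\le\|g\|\big(I_\psi(\nu_t)^{1/2}+C\,E|\theta_t-\psi|\big). \tag{8}$$

*If the sites of a set $W$ are never updated, the same bounds hold with $\sum_{s\notin W}I_{\psi,s}$ in place of $I_\psi$.*

*Proof:* The measures $\nu$ and $\nu\Gamma_s^\psi$ have the same marginal off $s$. In (6) we may therefore subtract from $g$ a function not depending on $x_s$, and assume that $|g|\le\delta_s(g)/2$. The bound follows from $\sum|\nu-\nu\Gamma_s^\psi|\le2I_{\psi,s}(\nu)^{1/2}$.

Let $\nu_t^s=E\,\Gamma_s^{\theta_t}(X_t,\cdot)$, so that $\frac d{dt}\nu_t=\sum_s(\nu^s_t-\nu_t)$. The convexity of $h_\psi$ and the chain rule give

$$\frac d{dt}h_\psi(\nu_t)\le\sum_s\big(h_\psi(\nu_t^s)-h_\psi(\nu_t)\big)=\sum_s\Big(\mathrm{KL}(\nu_t^s|\nu_t\Gamma_s^\psi)-\mathrm{KL}(\nu_t|\nu_t\Gamma^\psi_s)\Big).$$

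The last entropy is at least $I_{\psi,s}(\nu_t)$. By joint convexity and (5), the preceding one is at most $E\,\delta_s(\langle\theta_t-\psi,H\rangle)^2/8$. Summing and using (H2) gives (7).

Finally, by (5) and Pinsker's inequality, $|\Gamma_s^{\theta}g-\Gamma_s^\psi g|\le\delta_s(g)\,\delta_s(\langle\theta-\psi,H\rangle)$. With (6) and the Cauchy–Schwarz inequality, this gives (8). $\square$

**Lemma 2** *Under (LS), for all $\nu$, $g$ and $\theta\in\Theta$:*

*(a) $|\nu(g)-\pi_*(g)|\le\|g\|\,(\tau h_*(\nu))^{1/2}$;*

*(b) $f(\theta^*)-f(\theta)\le C|\theta-\theta^*|^2$ and $h_\theta(\nu)\le C(h_*(\nu)+|\theta-\theta^*|^2)$;*

*(c) $|\nu(H)|^2\le Ch_*(\nu)$ and $\nu(|H|^2)\le C(d+h_*(\nu))$;*

*(d) $h_*(\nu)\le C(I_\theta(\nu)+|\theta-\theta^*|^2)$.*

*Proof:* We follow Herbst's argument. If $\mu_\lambda\propto e^{\lambda g}\pi_*$, then $I_*(\mu_\lambda)\le\lambda^2\|g\|^2/8$ by (5). The derivative of $\lambda^{-1}\log\pi_*(e^{\lambda g})$ is $\lambda^{-2}h_*(\mu_\lambda)$, so (LS) gives

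$$\log\pi_*(e^g)\le\pi_*(g)+\tau\|g\|^2/8. \tag{9}$$

Applying the entropy inequality $\nu(g)\le h_*(\nu)+\log\pi_*(e^g)$ to multiples of $g$ yields (a). Part (b) follows from (9) with $g=U_\theta$, together with (4) and (a).

The first half of (c) is (a) with $g=\langle u,H\rangle$. For the second, let $Z$ be a standard Gaussian vector in $\mathbb R^d$ and $\lambda^2=2/(\tau\kappa^2)$. Then

$$\pi_*(e^{\lambda^2|H|^2/2})=E\,\pi_*(e^{\lambda\langle Z,H\rangle})\le E\,e^{|Z|^2/4}=2^{d/2},$$

and the entropy inequality applies again.

The triangle inequality for the Hellinger distance and (5) give $I_*(\nu)\le2I_\theta(\nu)+\|U_\theta\|^2/4$, whence (d). $\square$

The next lemma does not use (LS).

**Lemma 3** *Let $\theta\in\Theta$, and let the removal of $W$ leave components of at most $m$ sites. Given $\nu$, let $\mu$ have the same marginal as $\nu$ on $W$, and the same conditional distributions as $\pi_\theta$ given $x_W$. Then*

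$$0\le h_\theta(\nu)-h_\theta(\mu)\le C_mI_\theta(\nu),\qquad|\nu(g)-\mu(g)|\le C_m\|g\|\,I_\theta(\nu)^{1/2},$$

*where $C_m$ depends only on $m$, $b$ and $|F|$.*

*Proof:* By (H1), $\pi_\theta(\cdot|x_W)$ is a product over the components. Each factor has a density between $e^{-bm}$ and $e^{bm}$ with respect to the uniform distribution. Logarithmic Sobolev inequalities survive bounded changes of density, and a product satisfies them with the worst constant of its factors [3]. So $\pi_\theta(\cdot|x_W)$ satisfies (LS), and hence lemma 2(a), with a constant depending only on $m,b,|F|$. Apply both to $\nu(\cdot|x_W)$ and average over $x_W$. The average of the conditional relative entropies is $h_\theta(\nu)-h_\theta(\mu)$. $\square$

## 4 A deterministic bound

When the sampler has distribution $\nu$, the gradient at $\theta$ is estimated on average by $\nu(H)$. In a metastable state this can be far from $f'(\theta)$. It nevertheless points towards $\theta^*$.

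**Theorem 1** *Assume (H1)–(H4) and (LS). For every $\theta\in\Theta$ and every probability $\nu$ on $\Omega$,*

$$\langle\theta^*-\theta,\nu(H)\rangle\ \ge\ c\,|\theta-\theta^*|^2-C\,I_\theta(\nu).$$

We shall cut $G$ into bounded pieces, inside which $\nu$ is close to equilibrium for $\theta$, and run in these pieces the sampler with parameter $\theta^*$. This lowers the mean of $U_\theta$ by a definite amount, through the entropy balance on which contrastive divergence is based [9]. It also brings this mean close to zero, because the sampler at $\theta^*$ relaxes before it feels the cuts. So the mean was positive to begin with.

### 4.1 Cutting the graph

Write $U=U_\theta$ and $\ell=\|U\|$, and assume that $\ell>0$. Let $t\ge1$ and $0<\eta\le1/2$ be numbers to be chosen. Until they are, $c$ and $C$ do not depend on them.

For $W\subset S$, let $L^W=\sum_{s\notin W}(\Gamma_s^*-\mathrm{Id})$ and $P_r^W=e^{rL^W}$. Let $P_r=P_r^\emptyset$. Denote by $A$ the adjacency matrix of $G$ and by $\delta(g)$ the vector $(\delta_s(g))_s$.

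By (H1), $\delta_j(\Gamma_s^*g)\le\delta_j(g)+A_{js}\delta_s(g)$. Therefore $\delta(g+rL^Wg)\le(\mathrm{Id}+rA)\delta(g)$ coordinatewise for $0\le r\le1/N$. Iterating and passing to the limit,

$$\delta(P_r^WU)\le v:=e^{tA}\delta(U)\qquad\text{for all }W\text{ and all }r\le t. \tag{10}$$

We have $|v|\le e^{Dt}\ell$. Apply (H4) with the weights $v_s^2$. This gives a set $W$, fixed from now on, that leaves components of at most $m=M(\eta^2e^{-2Dt})$ sites and satisfies

$$\sum_{s\in W}v_s^2\le\eta^2\ell^2. \tag{11}$$

Let $W^+$ consist of $W$ and its neighbours. Since $v\ge(\mathrm{Id}+A)\delta(U)$, (11) implies

$$\sum_{s\notin W^+}\delta_s(U)^2\ge(1-\eta^2)\ell^2\ge\ell^2/2. \tag{12}$$

Let $\mu$ be the measure associated with $\nu$ in lemma 3, and $\mu_r=\mu P_r^W$.

**Lemma 4** *One has $\mu(U)-\mu_t(U)\ge c_0\ell^2$, where $c_0>0$ depends only on $p$ and $D$.*

*Proof:* Set $J_r=\sum_{s\notin W}I_{*,s}(\mu_r)$. The measures $\mu$ and $\mu_t$ have the same marginal on $W$, and $\mu$ minimizes $h_\theta$ under this constraint. By (4) and (7),

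$$\mu(U)-\mu_t(U)\ge h_*(\mu)-h_*(\mu_t)\ge\int_0^1J_r\,dr. \tag{13}$$

To bound this integral from below, we use the function

$$g=-L^WU=\sum_{s\notin W}(U-\Gamma_s^*U).$$

Its term of index $s$ is bounded by $\delta_s(U)$ and depends only on the spins at $s$ and its neighbours. Hence $\|g\|\le2(D+1)\ell$.

For $s\notin W$ we have $\mu\Gamma^\theta_s=\mu$, so this term has mean $\mu(\Gamma_s^\theta U-\Gamma_s^*U)$. The function $\Gamma_s^\theta U-\Gamma_s^*U$ is the average, along the segment from $\theta^*$ to $\theta$, of the conditional variance of $U$ at $s$. It is therefore nonnegative. It is at least $p^2\delta_s(U)^2$ when the neighbours of $s$ are in a configuration that realizes $\delta_s(U)$. If $s\notin W^+$, this configuration has $\mu$-probability at least $p^D$. By (12),

$$\mu(g)\ge p^{D+2}\ell^2/2 .$$

On the other hand, for $r\le1$, (6) gives

$$\mu(g)=-\mu_r(L^WU)-\int_0^r\mu_u(L^Wg)\,du\le\ell J_r^{1/2}+\|g\|\int_0^1J_u^{1/2}du .$$

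Integrating over $r\in[0,1]$, we get $\mu(g)\le(2D+3)\,\ell\,(\int_0^1J_r\,dr)^{1/2}$. Compare the two bounds on $\mu(g)$ and use (13). $\square$

**Lemma 5** *One has $|\mu_t(U)|\le\big(\sqrt\tau\,e^{-t/(2\tau)}+\eta\sqrt t\,\big)\,\ell\,h_*(\mu)^{1/2}$.*

*Proof:* By (7) and (LS),

$$h_*(\mu P_t)\le e^{-t/\tau}h_*(\mu),\qquad\int_0^tI_*(\mu P_r)\,dr\le h_*(\mu).$$

The first bound and lemma 2(a) give $|\mu P_t(U)|\le\sqrt\tau\,e^{-t/(2\tau)}\ell\,h_*(\mu)^{1/2}$. Differentiating $\mu P_rP^W_{t-r}U$ in $r$,

$$\mu P_t(U)-\mu_t(U)=\int_0^t\sum_{s\in W}\mu P_r\big((\Gamma^*_s-\mathrm{Id})P^W_{t-r}U\big)\,dr .$$

By (6), (10) and (11), the integrand is at most $\eta\ell\,I_*(\mu P_r)^{1/2}$ in absolute value. The integral is therefore at most $\eta\ell\,(t\,h_*(\mu))^{1/2}$ in absolute value. $\square$

### 4.2 Proof of theorem 1

Write $I=I_\theta(\nu)$. Lemma 3 gives $|\mu(U)-\nu(U)|\le C_m\ell\sqrt I$ and $h_\theta(\mu)\le h_\theta(\nu)$. By (4) and lemma 2(d),

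$$h_*(\mu)\le h_*(\nu)+\mu(U)-\nu(U)\le C_0\ell^2+C'_mI .$$

Here we used $C_m\ell\sqrt I\le\ell^2+C_m^2I$, so that $C_0$ does not depend on $m$, $t$ or $\eta$.

Choose $t$, and then $\eta$, so that $(\sqrt\tau\,e^{-t/(2\tau)}+\eta\sqrt t)\sqrt{C_0}\le c_0/2$. This makes $m$ a constant. Lemmas 4 and 5 now give

$$\nu(U)\ge\frac{c_0}2\ell^2-C\ell\sqrt I\ge\frac{c_0}4\ell^2-CI .$$

Since $\ell\ge|\theta-\theta^*|/\kappa$, the theorem follows. $\square$

## 5 Stochastic bounds

We now prove the main result.

**Theorem 2** *Assume (H1)–(H4) and (LS). There are positive constants $\gamma_0,c,C$, depending only on $|F|,D,\kappa,b,M,\tau$, such that algorithm (2) satisfies*

$$E\,[f(\theta^*)-f(\theta_n)]\le C\,(Ne^{-c\gamma n}+\gamma d)$$

*for all $\gamma\le\gamma_0$, all $n$, and all starting points $(\theta_0,X_0)\in\Theta\times\Omega$.*

**Corollary 1** *Use the gain $\gamma_0$ for $\lceil C_1\log N\rceil$ steps, and then the gain $2^{-j}\gamma_0$ for $\lceil C_12^j\rceil$ steps, $j=1,2,\dots$, where $C_1$ is a large enough constant. For every $\varepsilon>0$, one obtains $E[f(\theta^*)-f(\theta_n)]\le\varepsilon$ after at most $C(\log N+d/\varepsilon)$ sweeps.*

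### 5.1 Forgetting the past

The parameter and the configuration are dependent, and conditioning on the whole past would raise the relative entropy to order $N$. We condition instead on a noisy copy of a $d$-dimensional vector, which costs only order $d$. The control of such dependence by mutual information is borrowed from [16], and the use of noise that appears only in the analysis from [15].

Write $V_n=E|\theta_n-\theta^*|^2$, $K_t=h_*(\text{law of }X_t)$ and $\|\xi\|_2=(E|\xi|^2)^{1/2}$. Fix an integer $T$ and let $\bar V=\max_{n\le T}V_n$. By (7) and (LS),

$$K_t\le e^{-t/\tau}K_0+C\bar V\qquad(t\le T). \tag{14}$$

**Lemma 6** *Let $\xi$ be a bounded $\mathcal F_j$-measurable vector in $\mathbb R^d$, and $j\le t\le T$. Let $\xi'=\xi+\eta\|\xi\|_2Z/\sqrt d$, where $\eta>0$ and $Z$ is an independent standard Gaussian vector. The conditional distribution $\nu'_t$ of $X_t$ given $\xi'$ satisfies*

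$$E\,h_*(\nu_t')\le e^{-(t-j)/\tau}(K_j+d/\eta^2)+C\bar V. \tag{15}$$

*Moreover,*

$$|E\langle\xi,H(X_t)\rangle|\le C\|\xi\|_2\big(e^{-(t-j)/\tau}(K_j+d)+\bar V\big)^{1/2}. \tag{16}$$

*Proof:* The quantity $E\,h_*(\nu'_j)-K_j$ is the mutual information of $X_j$ and $\xi'$. It is at most that of $\xi$ and $\xi'$. The latter vanishes if $\xi=0$. Otherwise it is at most the mean relative entropy between the Gaussian distributions with centres $\xi$ and $0$ and covariance $\eta^2\|\xi\|_2^2\,\mathrm{Id}/d$, which equals $d/(2\eta^2)$.

Conditionally on $\xi'$, the process after time $j$ is still a controlled sampler. Applying (7) and (LS) to it and taking expectations gives (15).

Now take $\eta=1$. Since $Z$ is centred and independent, $E\langle\xi,H(X_t)\rangle=E\langle\xi',\nu_t'(H)\rangle$. Then (16) follows from the Cauchy–Schwarz inequality, lemma 2(c) and (15). $\square$

### 5.2 Proof of theorem 2

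We allow $(\theta_0,X_0)$ to be random and study a window of $T=\lceil\gamma^{-1/2}\rceil$ steps. Set

$$V=V_0,\qquad B=\gamma(d+K_0+V).$$

Since $\Pi$ is 1-Lipschitz,

$$V_{n+1}\le V_n-2\gamma\,E\,U_{\theta_n}(X_{n+1})+\gamma^2E|H(X_{n+1})|^2. \tag{17}$$

*Size of the increments.* By (14) and lemma 2(c), $E|H(X_n)|^2\le C(d+K_0+\bar V)$ for $n\le T$. As $\gamma^2T^2\le4\gamma$, we get $E|\theta_n-\theta_0|^2\le C\gamma(d+K_0+\bar V)$. Hence $\bar V\le2V+C\gamma(d+K_0+\bar V)$. For small $\gamma$ and $n\le T$, this yields

$$\bar V\le C(V+B),\qquad E|\theta_n-\theta_0|^2\le CB,\qquad\gamma\,E|H(X_n)|^2\le CB. \tag{18}$$

We also have $K_j+d\le CB/\gamma\le CT^2B$. So (16) becomes, for $\mathcal F_j$-measurable $\xi$,

$$|E\langle\xi,H(X_t)\rangle|\le C\|\xi\|_2\Big(Te^{-(t-j)/(2\tau)}\sqrt B+\sqrt{V+B}\Big). \tag{19}$$

*Freezing the parameter.* Let $0<\eta\le1/2$ be a number to be chosen, on which $c$ and $C$ do not depend for now. Set $R=\eta V+B/\eta$, which dominates both $B$ and $\sqrt{BV}$. Let $T_0=\lceil\tau\log(1/\gamma)\rceil$, and take $\gamma$ so small that $T_0\le\eta T$ and $T\ge\eta^{-2}$.

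Form the vector $\xi'$ of lemma 6 from $\xi=\theta_0-\theta^*$, and adjoin it to $\mathcal F_0$. Let $\psi=\Pi(\theta^*+\xi')$. Then $\|\psi-\theta_0\|_2\le\eta\sqrt V$, so

$$V/4\le E|\psi-\theta^*|^2\le4V,\qquad E|\theta_n-\psi|^2\le C(\eta^2V+B). \tag{20}$$

Decompose

$$U_{\theta_n}=U_\psi+\langle\psi-\theta_0,H\rangle-\sum_{j=1}^n\langle\theta_j-\theta_{j-1},H\rangle .$$

Summed over the integers $t\in[j,T]$, the right-hand side of (19) is at most $CT\|\xi\|_2\sqrt{V+B}$. We apply this to $\psi-\theta_0$ and to the increments $\theta_j-\theta_{j-1}$, whose norms add up to at most $CT\sqrt{\gamma B}\le C\sqrt B$. This gives

$$\frac1T\sum_{n<T}\big|E\,U_{\theta_n}(X_{n+1})-E\,U_\psi(X_{n+1})\big|\le C(\eta\sqrt V+\sqrt B)\sqrt{V+B}\le CR. \tag{21}$$

Applying (19) to $\theta^*-\psi$ gives

$$\frac1T\sum_{n<T_0}|E\,U_\psi(X_{n+1})|\le C\sqrt V\big(\sqrt B+\eta\sqrt{V+B}\big)\le CR. \tag{22}$$

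*The drift.* Let $\nu'_t$ be the distribution of $X_t$ given $\xi'$. Since $e^{-T_0/\tau}\le\gamma$, (15) and lemma 2(b) give $E\,h_\psi(\nu'_{T_0})\le C(V+B/\eta^2)$. Integrate (7) from $T_0$ to $T$, conditionally on $\xi'$. With (20) and $T\ge\eta^{-2}$, we find

$$\bar I:=\frac1T\int_{T_0}^TE\,I_\psi(\nu'_t)\,dt\le C(\eta^2V+B).$$

Theorem 1, applied to $\psi$ and $\nu'_t$, now yields

$$\frac1T\int_{T_0}^TE\,U_\psi(X_t)\,dt\ge cV-C\bar I\ge cV-CR.$$

By (8), again applied conditionally, replacing $X_t$ by $X_{\lceil t\rceil}$ changes the left-hand side by at most $C\sqrt V(\bar I+\eta^2V+B)^{1/2}\le CR$. Together with (21) and (22), this proves

$$\frac1T\sum_{n<T}E\,U_{\theta_n}(X_{n+1})\ge cV-CR .$$

*Iteration.* Fix $\eta$ so that $C\eta\le c/2$ in this inequality. Summing (17), and using (18) and (14), we obtain

$$V_T\le(1-c\gamma T)V+C\gamma TB,\qquad K_T\le e^{-T/\tau}K_0+C(V+B).$$

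Hence $\Phi_n=V_n+\gamma K_n$ satisfies

$$\Phi_T\le(1-c\gamma T+C\gamma)V+(e^{-T/\tau}+C\gamma T)\,\gamma K_0+C\gamma^2Td .$$

When $\gamma\to0$, we have $T\to\infty$ and $\gamma T\to0$. So, for $\gamma\le\gamma_0$,

$$\Phi_T\le(1-c\gamma T/2)\,\Phi_0+C\gamma^2Td.$$

Inside the window, $\Phi_n\le C(\Phi_0+\gamma d)$ by (14) and (18). Since the initial distribution was arbitrary, we may repeat the argument on successive windows. This gives, for all $n$,

$$\Phi_n\le Ce^{-c\gamma n}\Phi_0+C\gamma d. \tag{23}$$

Finally, $\Phi_0\le CN$, and lemma 2(b) concludes the proof. $\square$

*Proof of corollary 1:* Let $\Phi^{(j)}$ be the value of $\Phi$ at the end of stage $j$. Halving the gain does not increase $\Phi$. For $C_1$ large enough, (23) therefore gives $\Phi^{(0)}\le Cd$ and $\Phi^{(j)}\le\Phi^{(j-1)}/4+C2^{-j}d$. By induction, $\Phi^{(j)}\le2C2^{-j}d$. Stage $j$ ends after $O(\log N+2^j)$ sweeps, and lemma 2(b) applies. $\square$

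## 6 A strategy for local maximization

In [23], the radii $a_n$ are taken small enough for $\hat f_n'$ to approximate $f'$ uniformly. Theorem 1 makes this unnecessary, and the first radius can be as large as $\Theta$ itself.

**Theorem 3** *Assume (H1)–(H4) and (LS). There are constants $q<1$ and $C_2$ such that the following holds for all $k\ge1$ and $0<\sigma<1$. Run algorithm (3) from any $\theta_0\in\Theta$, with*

$$a_n=2b\kappa\sqrt N\,q^n,\qquad T=C_2\,(k/\sigma)\log N,$$

*and stop at the first $n$ such that $a_n^2\le d+C_2k/\sigma$. Then $n\le C\log N$ and, with probability at least $1-\sigma$,*

$$f(\theta^*)-f(\theta_n)\le C(d+k/\sigma).$$

For fixed $k$ and $\sigma$, an error of order $d$ is thus reached in $O(\log^2N)$ sweeps. We first turn theorem 1 into a statement about individual samples.

**Lemma 7** *There are constants $0<c_3\le C_3$ such that, if $\theta\in\Theta$ and $\rho=|\theta-\theta^*|\ge\sqrt d$, the set*

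$$\mathcal G_\theta=\{x:U_\theta(x)\ge c_3\rho^2,\ |H(x)|\le C_3\rho\}$$

*satisfies $\nu(\Omega\setminus\mathcal G_\theta)\le C(I_\theta(\nu)+1)/\rho^2$ for all $\nu$.*

*Proof:* Suppose that a function $g$ satisfies

$$\|g\|\le C,\qquad\mu(g)\le CI_\theta(\mu)/\rho^2\quad\text{for every probability }\mu. \tag{24}$$

Let $\phi=\min(1,(g-1)^+)$ and $z=\nu(\phi^2)$, so that $\nu(g\ge2)\le z$. If $z>0$, the probability $\mu=\phi^2\nu/z$ satisfies $\mu(g)\ge1$. By (1) and the product rule for differences,

$$zI_\theta(\mu)\le2\,\mathcal D_\theta\big(\phi\sqrt{\nu/\pi_\theta}\big)\le4I_\theta(\nu)+2\|g\|^2 .$$

Hence $\nu(g\ge2)\le C(I_\theta(\nu)+1)/\rho^2$.

We apply this to two functions. The first is $4(1-U_\theta/(c\rho^2))$, with the constant $c$ of theorem 1. It satisfies (24) by that theorem. The second is $|H|/\rho-C'$, with $C'$ a large constant. Its norm is at most $\kappa\sqrt d/\rho\le\kappa$, by (H2) applied to each coordinate. The bound on its means follows from $|H|/\rho\le1+|H|^2/\rho^2$ and lemma 2(c),(d). $\square$

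*Proof of theorem 3:* Let $\rho_n=|\theta_n-\theta^*|$. Call step $n$ *good* if all its samples lie in $\mathcal G_{\theta_n}$.

Condition on the past, suppose that $\rho_n\ge\sqrt d$, and let $\nu_t$ be the distribution of the sampler during step $n$. If $C_2\ge\tau$, (14) gives $h_*(\nu_T)\le C\rho_n^2$. By (7) and lemma 2(b), $\int_T^{2T}I_{\theta_n}(\nu_t)\,dt\le C\rho_n^2$. By lemma 7, the probability that the step is not good is at most

$$\frac kT\int_T^{2T}\nu_t(\Omega\setminus\mathcal G_{\theta_n})\,dt\le Ck\Big(\frac1T+\frac1{\rho_n^2}\Big). \tag{25}$$

Let $\alpha=c_3/(2C_3)$. We claim that a good step with $a_n\le\alpha\rho_n$ gives $\rho_{n+1}\le\rho_n-\alpha a_n$. The vector $v=\hat f_n'(\theta_{n+1})$ is a convex combination of the $H(X_i^n)$, so

$$\langle v,\theta^*-\theta_n\rangle\ge c_3\rho_n^2,\qquad|v|\le C_3\rho_n.$$

Let $w=\theta_{n+1}-\theta_n$. The optimality conditions for (3) provide $\lambda\ge0$, equal to zero unless $|w|=a_n$, such that

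$$\langle v-\lambda w,\theta-\theta_{n+1}\rangle\le0\qquad\text{for all }\theta\in\Theta .$$

Taking $\theta=\theta^*$ gives

$$\lambda\langle w,\theta^*-\theta_{n+1}\rangle\ge c_3\rho_n^2-C_3\rho_na_n\ge c_3\rho_n^2/2.$$

In particular $\lambda>0$ and $|w|=a_n$. Taking $\theta=\theta_n$ gives $\lambda a_n\le C_3\rho_n$. Thus $\langle w,\theta^*-\theta_{n+1}\rangle\ge\alpha a_n\rho_n$. It follows that $\rho_{n+1}^2\le\rho_n^2-2\alpha a_n\rho_n$, which proves the claim.

Set $\Lambda=2(1+1/\alpha)$ and $q=1-\alpha/\Lambda$, which is at least $1/2$. We have $\rho_0\le\Lambda a_0$. Suppose that $\rho_n\le\Lambda a_n$.

- If $\rho_n<a_n/\alpha$, then $\rho_{n+1}\le\rho_n+a_n\le\Lambda a_{n+1}$, whatever the samples.
- If $\rho_n\ge a_n/\alpha$ and the step is good, then $\rho_{n+1}\le(\Lambda-\alpha)a_n=\Lambda a_{n+1}$.

In the second case, $\rho_n\ge a_n\ge\sqrt d$ as long as the algorithm has not stopped, so (25) applies. The number of steps is at most $C\log N$, and the $a_n^{-2}$ form a geometric sequence. The probability that the induction fails is therefore at most

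$$Ck\sum_n\Big(\frac1T+\frac1{a_n^2}\Big)\le C\sigma/C_2,$$

which is less than $\sigma$ for large $C_2$. If it does not fail, the final parameter satisfies $\rho_n^2\le\Lambda^2(d+C_2k/\sigma)$, and lemma 2(b) applies. $\square$

## 7 The role of the hypotheses

Without any mixing hypothesis, a fixed accuracy *per site* is still reached in a number of sweeps independent of $N$. This covers estimators that lie at a critical point or on a coexistence line.

**Proposition 1** *Assume (H1)–(H4) only. For every $\varepsilon>0$ there is $\gamma_\varepsilon>0$, depending only on $\varepsilon,|F|,D,\kappa,b,M$, such that algorithm (2) satisfies*

$$\frac1n\sum_{j<n}E\,[f(\theta^*)-f(\theta_j)]\le N\Big(\varepsilon+\frac{2b^2\kappa^2}{\gamma n}\Big)$$

*whenever $\gamma\le\gamma_\varepsilon$ and $n$ is a positive multiple of $T=\lceil\gamma^{-1/2}\rceil$.*

*Proof:* In this proof the constants do not involve $\tau$. Apply (H4) with constant weights, so that $|W|\le\eta N$. The measure $\mu$ of lemma 3 then satisfies $h_\theta(\mu)\le\eta N\log(1/p)$. By that lemma and (4),

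$$f(\theta^*)-f(\theta)\le\nu(U_\theta)+C\eta N+C_\eta I_\theta(\nu). \tag{26}$$

By (H2) and $\pi_*(H)=0$, both $|H|$ and $|f'|$ are at most $\kappa\sqrt N$. So $|\theta_j-\theta_0|\le C\sqrt{\gamma N}$ for $j\le T$. Conditionally on $\mathcal F_0$, (7) with $\psi=\theta_0$ gives

$$\frac1T\int_0^TI_{\theta_0}(\nu_t)\,dt\le C\sqrt\gamma\,N.$$

Average (26), with $\theta=\theta_0$ and $\nu=\nu_t$, over $t\in[0,T]$. Pass to integer times by (8), and replace $\theta_0$ by the current parameter. These two changes cost at most $C\gamma^{1/4}N$. With (17), we obtain

$$\frac1T\sum_{j<T}E\,[f(\theta^*)-f(\theta_j)]\le\frac{V_0-V_T}{2\gamma T}+N(C\eta+C_\eta\gamma^{1/4}).$$

Sum over successive windows, use $V_0\le4b^2\kappa^2N$, and choose $\eta$ and then $\gamma_\varepsilon$ small. $\square$

Amenability, on the other hand, cannot be dropped, even with one parameter and a fitted model made of independent spins.

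**Proposition 2** *There are models with $d=1$, $\theta^*=0$ and $N\to\infty$ that satisfy (H1)–(H3) and (LS) with fixed constants, and for which the following holds. From a suitable starting point, with probability tending to one, algorithms (2) and (3) keep $f(\theta^*)-f(\theta_n)\ge N$ during $e^N$ sweeps, whatever their tuning. Here each run of algorithm (3) continues the preceding one.*

*Proof:* Take $D$-regular graphs whose second eigenvalue is at most $D/20$. They exist for a large fixed $D$ [11]. Let $F=\{0,1\}$. Denote by $|x|$ the number of ones in $x$ and by $e(x)$ the number of edges joining two of them. Set

$$H(x)=N^{-1/2}\Big(\frac N2+|x|-\frac8De(x)\Big),\qquad\Theta=[0,\bar\theta],\qquad\bar\theta=100\sqrt N .$$

The mean of $H$ under the uniform distribution is zero, so $\theta^*=0$. The hypotheses hold with $\kappa=7$, $b=700$ and $\tau=2$. The contribution of the all-ones configuration to $Z_{\bar\theta}$ shows that $f(0)-f(\bar\theta)\ge(250-\log2)N$.

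If $|x|\le N/20$, the eigenvalue bound gives $2e(x)\le D|x|^2/N+D|x|/20\le D|x|/10$. Hence

$$\sqrt N\,H(x)\ge N/2+3|x|/5>0 .$$

Start from $\bar\theta$ and the zero configuration. Since $H>0$ on the configurations visited, both algorithms remain at $\bar\theta$ until $|x|$ reaches $\lfloor N/20\rfloor$.

For the sampler with fixed parameter $\bar\theta$, invariance shows that the probability of being at $x$ after a given number of updates is at most $\pi_{\bar\theta}(x)/\pi_{\bar\theta}(0)$. This ratio is at most $e^{-60|x|}$ when $|x|\le N/20$. The expected number of updates in $e^N$ sweeps is $Ne^N$. The probability of reaching the level $\lfloor N/20\rfloor$ in that time is therefore at most $Ne^N2^Ne^{60-3N}$, which tends to zero. $\square$

On a lattice, such a trap is destroyed by droplets of bounded size, which appear everywhere at a rate independent of $N$. The constant $C_m$ of lemma 3 pays for this nucleation. As a result, our constants are much too large to guide the choice of $\gamma$ in an experiment, and the theorems should be read as statements about the dependence on $N$, $d$ and $\varepsilon$. The proofs also use the restriction to a bounded set $\Theta$, and say nothing about the algorithms without it.
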